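# About the Exactness of Sum of Squares Relaxations in Generic Parametric Families

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider families of polynomial objective functions over a compact semi-algebraic parameter set. We ask whether one order of the relaxation based on Schmüdgen's Positivstellensatz is exact for all parameters at once. The feasible set is fixed, compact, of dimension at least two, and satisfies the linear independence constraint qualification everywhere. For generic families of degree $d\ge10$ the answer is yes for up to eight parameters if the feasible set has no boundary, four if it has a smooth boundary, and three if it has corners. With one more parameter the answer is no on an open set of families. For an objective with finitely many minimizers, all satisfying strict complementarity, we also determine when the exact order stays bounded under perturbation in degree $d\ge6$. The main tool is a version of Hilbert's theorem on ternary quartics for deformations of analytic germs.

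**Keywords:** parametric optimization, Schmüdgen's Positivstellensatz, finite convergence, singularities

## 1 Introduction

The relaxations of Lasserre (2001) and Parrilo (2000) bound the minimum of a polynomial from below by semi-definite programs. Renner (2012) considers them for problems that depend on a parameter $p$ in a compact set $P$, and studies uniform convergence in $p$. His motivation is the method of Couzoudis and Renner (2013). There $p$ is the strategy of a player's opponents, so one relaxation order has to serve for every $p$. We ask when one order is *exact* for every $p$.

We fix the feasible set $K$ and compare

$$f^*(p)=\min_{x\in K}f(x,p),\qquad f_k^*(p)=\sup\{\rho\mid f(X,p)-\rho\in T_k\},$$

where $T_k$ is the cone of Schmüdgen certificates of degree at most $k$. If the constraints move with $p$, then even uniform convergence can fail (Remark 6).

Without parameters, Nie (2014), building on Scheiderer (2003) and Marshall (2006), shows that some order is exact for a generic problem. Kriel and Schweighofer (2019, Th. 37) bound this order uniformly for interior minimizers with uniform separation and quadratic growth. Huang (2026) gives an explicit bound under strict complementarity and the second order sufficient condition. Neither bound covers generic families, in which strict complementarity can fail with one parameter and the second order condition with two. On the other hand, Scheiderer (2005) shows that in dimension at least two there is in general no bound in terms of $\deg f$ alone.

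We locate the threshold between these two kinds of results. If $K$ is a compact manifold with corners, described by regular constraints, and of dimension at least two, then the threshold does not depend on its dimension. It is eight parameters for a sphere, four for a ball and three for a cube. To our knowledge the question has not been considered before.

## 2 Main result

We fix the following notation.

- $\mathbb R[X]_d$ is the space of polynomials of degree at most $d$ in $X_1,\dots,X_n$.
- $K=\{x\in\mathbb R^n\mid h_1=\dots=h_l=0,\ g_1\ge0,\dots,g_m\ge0\}$ is nonempty and compact, and $n-l\ge2$.
- $K$ is *regular*: at each of its points, the gradients of the $h_i$ and of the active $g_i$ are linearly independent.
- $T_k$ consists of the sums $\sum_{\delta\in\{0,1\}^m}\sigma_\delta g^\delta+\sum_i\lambda_ih_i$, where the $\sigma_\delta$ are sums of squares, the $\lambda_i$ are polynomials, and all terms have degree at most $k$.
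- The *exact order* $k(f)\in\mathbb N\cup\{\infty\}$ is the least $k$ with $\sup\{\rho\mid f-\rho\in T_k\}=\min_Kf$.
- $r(K)$ is the largest number of inequalities active at one point of $K$, and

$$s(K)=\begin{cases}8&\text{if }r(K)=0,\\4&\text{if }r(K)=1,\\3&\text{if }r(K)\ge2.\end{cases}$$

Minimizers are always global.

**Theorem 1.** *Let $P$ be a compact semi-algebraic set, $d\ge10$ and $d'\ge1$. Let $\mathcal F$ be the space of polynomials $f(X,p)$ of degree at most $d$ in $X$ and at most $d'$ in $p$.*

*(a) If $\dim P\le s(K)$, then for every $f$ outside a proper algebraic subset of $\mathcal F$ there is a $k$ with $f(X,p)-f^*(p)\in T_k$ for all $p\in P$.*

*(b) If $\dim P>s(K)$, then there is a nonempty open set of $f\in\mathcal F$ for which no $k$ satisfies $f_k^*=f^*$ on $P$.*

The second theorem identifies the minimizers that cause trouble. Let $z$ be a minimizer of $f_0\in\mathbb R[X]_d$. The active $g_i$, together with suitable affine functions vanishing at $z$, are coordinates on $\{h=0\}$ near $z$.

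Write $t=(t_1,\dots,t_a)$ for the active constraints with Lagrange multiplier zero, and $t'$ for the others. Thus strict complementarity means $a=0$. Let $b$ be the corank of the Hessian of $f_0$ on the face $t=t'=0$. Split the affine coordinates into $y=(y_1,\dots,y_b)$ and $y'$ so that the Hessian in $y'$ is positive definite.

For $f$ near $f_0$, solve $\partial f/\partial y'=0$ on $t'=0$ by $y'=\varphi_f(t,y)$. Let $G_f(t,y)$ be the value of $f$ there. Taylor's formula gives

$$f=G_f(t,y)+\sum_it_i'U_i+(y'-\varphi_f)^TH(y'-\varphi_f),\qquad U_i>0,\quad H\succ0, \tag{1}$$

where everything is analytic in the point and in $f$. Adding a function of $(t,y)$ to $f$ adds the same function to $G_f$. Put

$$F_f(u,y)=G_f(u_1^2,\dots,u_a^2,y).$$

We write $G=G_{f_0}-f_0(z)$ and $F=F_{f_0}-f_0(z)$, with homogeneous parts $G_\nu$ and $F_\nu$. The germ $F$ is nonnegative and has no quadratic part, so its order is at least four.

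**Theorem 2.** *Let $d\ge6$. Let $f_0\in\mathbb R[X]_d$ have finitely many minimizers on $K$, all satisfying strict complementarity. The following are equivalent.*

*(i) There is a $k$ with $f-\min_Kf\in T_k$ for all $f\in\mathbb R[X]_d$ near $f_0$.*

*(ii) The exact order is bounded on a neighborhood of $f_0$ in $\mathbb R[X]_d$.*

*(iii) At every minimizer either $b\le1$, or $b=2$ and $F_4$ is not the square of a semi-definite quadratic form.*

Here the zero form counts as semi-definite. The positive parts of both theorems rest on the following local analogue of the theorem of Hilbert (1888).

**Theorem 3.** *Let $F^{(j)}$ be holomorphic functions on a neighborhood of $0\in\mathbb C^2$, nonnegative at real points, which converge uniformly to $F^\infty$. Assume that the origin is an isolated real zero of $F^\infty$, of order four, and that the quartic part of $F^\infty$ is not the square of a semi-definite quadratic form. Then, along a subsequence, $F^{(j)}$ is a sum of five squares of holomorphic functions that are real at real points and uniformly bounded on a fixed neighborhood of the origin.*

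**Example 4.** On the disc $X_1^2+X_2^2\le1/4$ consider

$$f=(X_1^2+X_2^2)^2+X_1^5-p\,(X_1^2+X_2^2).$$

For each $p$ some order is exact, by Scheiderer (2006). The proof of Lemma 14, with $p=2\varepsilon^2$, shows that this order tends to infinity as $p\downarrow0$. The usual way to rule out degree bounds is to rescale a nonnegative polynomial that is not a sum of squares. Here the rescaled limit is the square $(X_1^2+X_2^2-1)^2$, and the obstruction lies in the next order.

**Remark 5.** If $r(K)\le1$, our local certificates contain no products of constraints. If in addition the quadratic module is Archimedean, Theorems 1 and 2 therefore hold for Putinar's relaxations, with Putinar (1993) in place of Theorem 7.

**Remark 6.** Theorem 5 of Renner (2012) asserts uniform convergence also for moving constraints. This is not correct as stated, and we use no result of that paper. Take $f=-X$ and $g=((X-\frac12)^2+p)(\frac1{16}-X^2)$ for $p\in[0,1]$. Then $f^*(p)=-\frac14$ for $p>0$. Certificates $f+\frac38=\sigma_0+\sigma_1g$ of fixed degree are bounded on $[-\frac18,\frac18]$. If they existed for all $p>0$, they would have a limit at $p=0$, and evaluating it at $X=\frac12$ gives a contradiction. The phenomenon appears in Henrion, Le Franc and Magron (2024).

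## 3 Proof of the main theorems

### 3.1 Preliminaries

**Theorem 7.** (Schmüdgen, 1991) *Every polynomial that is strictly positive on $K$ lies in some $T_k$.*

In fact a whole neighborhood of such a polynomial in $\mathbb R[X]_d$ lies in one $T_k$. Indeed, the polynomial is an interior point of a simplex whose vertices are strictly positive on $K$.

**Theorem 8.** (Diananda, 1962) *A quadratic form in at most four variables that is nonnegative on the nonnegative orthant is the sum of a positive semi-definite form and a form with nonnegative coefficients.*

We need three more classical facts.

- A $C^1$ map of Banach spaces whose derivative at a point is onto maps neighborhoods of that point onto neighborhoods of its image (Graves, 1950).
- A smooth real plane quartic has a real bitangent. This is due to Zeuthen; see Plaumann, Sturmfels and Vinzant (2011).
- If $\Phi(v,\pi)$ is a convergent real power series and $\Phi(\cdot,0)$ has an isolated complex critical point at $0$, then $\mathbb R\{v,\pi\}/(\partial_v\Phi)$ is a finite $\mathbb R\{\pi\}$-module. This is the Weierstrass finiteness theorem (Greuel, Lossen and Shustin, 2007, Ch. I.1).

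A *deformation* is a sequence $\phi=(\phi^{(j)})$ of holomorphic functions that converges uniformly, on a common neighborhood of the origin, to a limit $\phi^\infty$. It is *real* if its members are real at real points. We suppress $j$. Statements about deformations are meant for each $j$, after passing to a subsequence and shrinking the neighborhood independently of $j$. By Montel's theorem, every uniformly bounded sequence is then a deformation.

A *sum of squares* is a finite sum of squares of real deformations. A real deformation with $\phi^\infty(0)>0$ is a *positive unit*, and it is a square. Likewise, a Hermitian matrix of deformations whose limit is positive definite at $0$ has a Hermitian square root. The Weierstrass preparation theorem holds for deformations, because its factors are given by contour integrals.

The next lemma is proved by the removal of zeros familiar from the matrix Fejér–Riesz theorem. Write $H^*(x)=\overline{H(\bar x)}^{\,T}$.

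**Lemma 9.** *Let $M$ be a square matrix of deformations in one variable, positive semi-definite at real points, with $\det M^\infty\not\equiv0$. Then $M=H^*H$ for a square matrix $H$ of deformations. In particular, a nonnegative deformation in one variable with nonzero limit is a sum of squares.*

*Proof.* We use induction on the order of $\det M^\infty$ at $0$. If it is zero, take a square root.

Otherwise $\det M^{(j)}$ has a zero $x_j\to0$. After conjugation by constant unitary matrices, the first column of $M^{(j)}$ vanishes at $x_j$. The first row then vanishes at $\bar x_j$. If $x_j$ is real, the corner entry vanishes there twice, since it is nonnegative. Hence $M=D^*M'D$ with $D=\operatorname{diag}(x-x_j,1,\dots,1)$. By the maximum principle $M'$ is a deformation. It is positive semi-definite at real points, and the order of the limit determinant has dropped by two. ∎

### 3.2 The local Hilbert theorem

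Let

$$F=y^4+A(x)y^2+B(x)y+C(x) \tag{2}$$

be nonnegative for small real $x$ and all real $y$. For real $x$ its roots are $\gamma\pm i\alpha$ and $-\gamma\pm i\beta$, with $\gamma$ real and $\alpha,\beta\ge0$. Then

$$A=\alpha^2+\beta^2-2\gamma^2,\qquad B=2\gamma(\alpha^2-\beta^2),\qquad C=(\gamma^2+\alpha^2)(\gamma^2+\beta^2).$$

So the resolvent $R(x,\xi)=\xi\big((A-\xi)^2-4C\big)+B^2$ has the real roots

$$\lambda_1=-4\gamma^2\ \le\ \lambda_2=(\alpha-\beta)^2\ \le\ \lambda_3=(\alpha+\beta)^2.$$

Let $\Delta(x)$ be its discriminant, which is also the discriminant of $F$ in $y$. For every $\xi$ we have

$$F=\Big(y^2+\frac{A-\xi}2\Big)^2+(y,1)\,M\,(y,1)^T,\qquad M=\begin{pmatrix}\xi&B/2\\B/2&C-(A-\xi)^2/4\end{pmatrix}, \tag{3}$$

and $\det M=-R/4$. If $\lambda_2\le\xi\le\lambda_3$, then $M\succeq0$. This is clear for $\xi>0$. For $\xi=0$ we have $\alpha=\beta$, so $B=0$ and $C-A^2/4=4\alpha^2\gamma^2$.

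This cubic also underlies the proof of Hilbert's theorem by Pfister and Scheiderer (2012). We find $\xi$ by a different method, namely Chebyshev alternation and the argument principle.

**Lemma 10.** *Let $A,B,C$ be real deformations, let (2) be nonnegative as above, and let $F^\infty$ satisfy the assumptions of Theorem 3. Then $\Delta^\infty\not\equiv0$, and there is a real deformation $\xi(x)$ with $\lambda_2\le\xi\le\lambda_3$ at real points.*

*Proof.* *Step 1: the limit.* Since $F^\infty$ has order four, $x^{-6}R^\infty(x,x^2\eta)$ is a monic cubic in $\eta$ with analytic coefficients. At $x=0$ it is the resolvent of $F_4(1,y)$, where $F_4$ is the quartic part of $F^\infty$. Its smallest root is multiple only if $\gamma=0$ and $\alpha=\beta$. This means $F_4=(y^2+\alpha^2x^2)^2$, which is excluded. So that root extends to an analytic function $\eta_1(x)$.

The remaining quadratic factor has real roots for real $x$, so its discriminant is the square of a real analytic function. Hence $R^\infty$ has real analytic roots

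$$\xi_1^\infty=x^2\eta_1,\qquad \xi_\pm^\infty=x^2(\mu\pm\theta),\qquad\text{with }\mu(0)-|\theta(0)|>\eta_1(0).$$

If $\theta\equiv0$, then $\alpha\beta=0$ for all small $x$, and the real zero of $F^\infty$ is not isolated. So $\theta\not\equiv0$, and $\Delta^\infty\not\equiv0$.

Choose the sign of $\theta$ so that $2x^2\theta=U^\infty x^e$ with $U^\infty(0)>0$. Fix $\rho>0$ so small that the assumptions hold on $|x|\le3\rho$, and that $U^\infty$ and all the functions $\mu+\kappa\theta-\eta_1$, $-1\le\kappa\le1$, have no zeros there.

*Step 2: the candidates.* For large $j$, on the annulus $\rho/2<|x|<3\rho$, the cubic $R$ has three distinct holomorphic roots $\xi_1,\xi_+,\xi_-$ converging to those above. They are real at real points, where $\{\xi_+,\xi_-\}=\{\lambda_2,\lambda_3\}$.

Splitting the Laurent series of $\log\big((\xi_+-\xi_-)/x^e\big)$ gives

$$\xi_+-\xi_-=U\,x^e\,V.$$

Here $U$ is holomorphic and zero-free on $|x|<3\rho$, positive at real points, and converges to $U^\infty$. The factor $V$ is holomorphic on $|x|>\rho/2$ with $V(\infty)=1$.

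Write $(\xi_++\xi_-)/(2U)=S+S^-$, where $S^-$ collects the negative powers of $x$. Then $US\to x^2\mu$. We look for $\xi$ among the functions

$$\xi=U\,(S+q),\qquad q\in\mathbb R[x]_e.$$

For each of them,

$$(\xi-\xi_\pm)/U=q-S^-\mp x^eV/2$$

extends holomorphically to $|x|>\rho/2$, with a pole of order at most $e$ at infinity. So on any circle $|x|=\rho'$ in the annulus where it has no zero, $\xi-\xi_\pm$ has winding number at most $e$.

*Step 3: the best candidate.* Choose $q$ to minimize

$$\tau=\max_{-\rho\le x\le\rho}\max\{0,\ \xi-\lambda_3,\ \lambda_2-\xi\}.$$

Comparison with $q=0$ shows that $\tau\to0$. Hence $q$ is bounded, and its limit satisfies $|q^\infty|\le|x|^e/2$ on $[-\rho,\rho]$. Thus $q^\infty=\kappa x^e/2$ with $|\kappa|\le1$, and $\xi^\infty=x^2(\mu+\kappa\theta)$. By the choice of $\rho$, for large $j$ the function $\xi-\xi_1$ has winding number $2$ on all circles of radius between $\rho$ and $2\rho$.

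It remains to show that $\tau=0$ for these $j$. Suppose $\tau>0$. Then there are points $x_0<\dots<x_{e+1}$ in $[-\rho,\rho]$ at which alternately $\xi=\lambda_3+\tau$ and $\xi=\lambda_2-\tau$. Otherwise some polynomial of degree at most $e$ would be positive at all points of the first kind and negative at all points of the second kind. Subtracting a small multiple of it from $q$ would decrease $\tau$.

*Step 4: counting zeros.* Put $\Psi(x)=R(x,\xi(x))$. It is not identically zero, since $\xi>\lambda_3$ somewhere.

In each of the $e+1$ intervals $(x_{i-1},x_i)$, the function $\xi$ meets both $\lambda_2$ and $\lambda_3$. If it meets both at the same point, then $\Psi$ has a multiple zero there. Indeed, $\partial_\xi R=0$ at a multiple root, and also $\partial_xR=0$, since otherwise $R$ would have nonreal roots on one side of that point. So $\Psi$ has at least $2e+2$ zeros in these intervals.

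Choose $\rho'\in(\rho,2\rho)$ such that $\Psi$ has no zero on $|x|=\rho'$. On this circle $\Psi=(\xi-\xi_1)(\xi-\xi_+)(\xi-\xi_-)$, so $\Psi$ has at most $2+e+e$ zeros inside. Hence equality holds throughout. In particular, $\xi-\xi_+$ has winding number exactly $e$, and $\Psi$ has no zeros on $[-\rho',x_0]\cup[x_{e+1},\rho']$.

The second fact shows that $(\xi-\xi_+)(\rho')\cdot(\xi-\xi_+)(-\rho')$ has sign $(-1)^{e+1}$. But $\xi-\xi_+$ commutes with complex conjugation, so the first fact shows that this sign is $(-1)^e$. This contradiction proves $\tau=0$. ∎

*Proof of Theorem 3.* After a linear change of coordinates, Weierstrass preparation and a shift of $y$, the deformation is a positive unit times a polynomial (2). We may drop the unit. All roots in $y$ are small, so (2) is nonnegative for all real $y$.

We have $F\ge\alpha^2\beta^2$ and $\Delta=16\alpha^2\beta^2(\lambda_2-\lambda_1)^2(\lambda_3-\lambda_1)^2$. Also $F\ge y^4/2$ for $|y|\ge1$. So $\Delta\cdot(1+y^2)\le F/2$ for small real $x$ and large $j$. Since $\Delta^\infty=O(x^{12})$, Lemma 10 applies to $F-\Delta\cdot(1+y^2)$. By (3),

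$$F=(\text{a square})+(y,1)(M+\Delta I)(y,1)^T\qquad\text{with }M\succeq0.$$

Now $\det(M^\infty+\Delta^\infty I)\ge(\Delta^\infty)^2\not\equiv0$. By Lemma 9, the second term is a sum of four squares. ∎

Since $\Delta^\infty\not\equiv0$, the germ $F^\infty$ is reduced. So its complex critical point at the origin is isolated.

### 3.3 Tame minimizers

**Definition 11.** A minimizer is *tame* if, for some choice of the coordinates, one of the following holds.

- (T1) $a+b\le1$, and the origin is an isolated real zero of $F$.
- (T2) $a+b=2$, the origin is an isolated real zero of $F$, and $F_4$ is not the square of a semi-definite quadratic form.
- (T3) $(a,b)=(2,0)$ and $G_2=(\alpha t_1+\beta t_2)^2$, with $\alpha,\beta>0$ and $G_3(\beta,-\alpha)\ne0$.
- (T4) $(a,b)=(3,0)$, and all principal minors of $G_2$ are nonzero.

In case (T4), $G_2$ is strictly positive on the orthant minus the origin, because a zero with support $I$ would lie in the kernel of the principal submatrix indexed by $I$. Thus all tame minimizers are isolated.

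**Lemma 12.** *At a tame minimizer, $F$ has an isolated complex critical point. If $\tilde G$ is a real deformation with limit $G$ that is nonnegative for $t\ge0$, then $\tilde G(u_1^2,\dots,u_a^2,y)$ is a sum of squares.*

*Proof.* Cases (T1) and (T2) follow from Lemma 9 and Section 3.2.

In the other two cases, the critical points of $F$ come from critical points of the restrictions of $G$ to coordinate subspaces. These restrictions have nondegenerate critical points, except for $G$ itself in (T3), which has an ordinary cusp. So the first claim holds. For the second claim we may treat the $t_i$ as squares.

*Case (T3).* Scale the variables, and call them $x,y$, so that $G_2=(x+y)^2$. Interchanging them if necessary, assume $G_3(1,-1)>0$.

Apply Weierstrass preparation in $x$, and then to the constant coefficient in $y$. After multiplying $x$ and $\tilde G$ by positive units we get

$$\tilde G=x^2+2B(y)\,x+C(y),$$

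where $C$ is a monic quadratic polynomial, $C^\infty=y^2$ and $B^\infty=y+\kappa y^2+\cdots$. These operations change the cubic part of the limit only by a multiple of $x+y$. Hence $2\kappa=G_3(1,-1)>0$, and $B$ is convex and increasing on a fixed interval $[0,\rho]$. On this interval, nonnegativity gives $C\ge0$ and $B+\sqrt C\ge0$.

For any $\ell$ we have

$$\tilde G=(x-\ell)^2+2(B+\ell)\,x+(C-\ell^2). \tag{4}$$

Suppose first that $C=(y-c_1)^2+c_2^2$. Let $y_0$ minimize the convex function $B+\sqrt C$ on $[0,\rho]$. There is a supporting line $\ell$ of $\sqrt C$ at $y_0$ such that $y_0$ also minimizes $B+\ell$. So $B+\ell\ge0$ on $[0,\rho]$. Moreover $\ell=v_1(y-c_1)+v_2c_2$ with $v_1^2+v_2^2\le1$. Hence $C-\ell^2$ is a nonnegative quadratic polynomial with bounded coefficients.

Otherwise $C$ has two simple real roots near $0$, and both are $\le0$. Take $\ell=\sqrt{C(0)}$. Then $B+\ell\ge B(0)+\ell\ge0$ on $[0,\rho]$, and $C-\ell^2=y^2+cy$ with $c\ge0$.

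In both cases the limit of $B+\ell$ is nonzero, since $\kappa\ne0$. By Lemma 9 in the variable $\sqrt y$, it is a sum of squares. Hence so is (4).

*Case (T4).* Put $Q=G_2$. Let $\mathcal W$ be the Banach algebra of real power series in $t$ with summable coefficients. Replacing $\tilde G(t)$ by $\eta^{-2}\tilde G(\eta t)$ for a small fixed $\eta$, we may assume that $\tilde G$ is as close to $Q$ in $\mathcal W$ as we like, and nonnegative on $[0,1]^3$.

Let $J$ be the ideal generated by the three quadrics $t_i\partial_iQ$. Since the minors of size one and two are nonzero, $J$ and $t_1t_2t_3$ span all cubic forms. Since $\det Q\ne0$, each $t_i\cdot t_1t_2t_3$ lies in $J$. So $J$ contains all quartic forms.

Let $\mathcal N$ be the span of $t_1t_2t_3$ and the polynomials of degree at most two. By the above, the polynomial map

$$\mathcal N\times\mathcal W^3\to\mathcal W,\qquad (N,\zeta)\mapsto N\big(t_1(1+\zeta_1),\,t_2(1+\zeta_2),\,t_3(1+\zeta_3)\big)$$

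has surjective derivative at $(Q,0)$. By Graves' theorem, $\tilde G$ is the image of some $(N,\zeta)$ close to $(Q,0)$. The factors $1+\zeta_i$ are positive units. By Brouwer's theorem, the image of $[0,1]^3$ under the substitution contains $[0,\frac12]^3$. So $N\ge0$ on this cube, and it suffices to represent $N$.

Suppose $Q\succ0$. A minimizer $t^0$ of $N$ on the cube lies near $0$. The first order conditions give

$$N=N(t^0)+\sum_i\mu_it_i+(t-t^0)^TH(t)(t-t^0),$$

with $N(t^0)\ge0$, $\mu_i\ge0$, and $H(0)$ close to the matrix of $Q$. This is a sum of squares.

Otherwise $Q$ is not positive semi-definite. Write $N=q+c\,t_1t_2t_3$. The quadratic polynomial $q$ attains its minimum on the orthant near $0$, and not at an interior point. On the boundary, $q=N$. So $q\ge0$ on the orthant.

By Theorem 8, applied to the homogenization of $q$,

$$q=\sigma+\sum_in_it_i+\sum_{i<i'}n_{ii'}t_it_{i'},$$

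where $\sigma$ is a sum of four squares and all $n_i,n_{ii'}\ge0$. All terms are bounded, being nonnegative on the orthant. Since $Q$ is not positive semi-definite, one of the $n_{ii'}$, say $n_{12}$, has a positive limit. Then $n_{12}+c\,t_3$ is a positive unit, and this absorbs the cubic term. ∎

The following is a local-global principle in the spirit of Scheiderer (2003), with control of the degree under perturbation.

**Proposition 13.** *If all minimizers of $f_0\in\mathbb R[X]_d$ are tame, then there is a $k$ with $f-\min_Kf\in T_k$ for all $f\in\mathbb R[X]_d$ near $f_0$.*

*Proof.* Otherwise, after subtracting constants, there is a sequence $f=(f^{(j)})$ converging to $f_0$ with $\min_Kf^{(j)}=0$ and $f^{(j)}\notin T_j$. The minimizers of $f_0$ are isolated, so there are finitely many.

Let $z$ be one of them. Write $f$ in the coordinates at $z$, and substitute squares of new variables for all of $t$ and $t'$. Call the result $\Phi$. By (1) and Lemma 12, $\Phi=\sum\phi_\nu^2$, and $\Phi^\infty$ has an isolated complex critical point.

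Apply the finiteness theorem, with the coefficients of $f$ as parameters. It gives, for each $i$, a monic polynomial $w_{z,i}(X_i)$ that lies in the ideal of the partial derivatives of $\Phi$, with deformations as multipliers. Removing a unit factor, we may assume that its limit is a power of $X_i-z_i$. The partial derivatives of $\Phi$ lie in the ideal generated by the $\phi_\nu$. Put

$$w_i=\prod_zw_{z,i},\qquad \omega=\sum_{i=1}^nw_i^2.$$

Near each minimizer we then have $w=A\phi$ for a matrix $A$ of deformations. Hence $\Phi-\varepsilon\omega=\phi^T(I-\varepsilon A^TA)\phi$ is a sum of squares for a small fixed $\varepsilon>0$.

Average over the sign changes of the new variables, and use the $h_i$ as additional coordinates. This gives, near $z$ in $\mathbb C^n$,

$$f-\varepsilon\omega=\sum_\delta g^\delta\sum_\nu\phi_{\delta\nu}^2+\sum_i\lambda_ih_i \tag{5}$$

with real deformations $\phi_{\delta\nu}$ and $\lambda_i$.

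The common zeros of the $w_i^\infty$ form a finite real grid. An identity (5) also holds near each grid point that is not a minimizer:

- At a point of $K$, the left side is a positive unit.
- If some $h_i\ne0$ at the point, the left side is a multiple of $h_i$.
- If some $g_i<0$ at the point, the left side becomes a positive unit after subtracting a large multiple of $g_i$.

So (5) holds on a neighborhood of the whole grid.

Replace each $\phi_{\delta\nu}$ and $\lambda_i$ by its Hermite interpolant modulo $(w_1^3,\dots,w_n^3)$. The interpolants are real polynomials of bounded degree. Their coefficients are bounded, by Hermite's contour formula. The difference of the two sides of (5) is now a polynomial whose remainder modulo the monic polynomials $w_i^3$ is zero. Hence

$$f=\tau+\sum_iw_i^2\beta_i,\qquad \beta_i=\varepsilon+w_i\alpha_i,$$

where $\tau\in T_{k_0}$ for a fixed $k_0$, and the $\alpha_i$ are convergent sequences of polynomials of bounded degree.

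Choose $c>0$ with $c\,\omega^\infty<1$ on $K$. Put $\chi=(1-c\omega)^{2L}$ and $\psi=c\sum_{\nu<2L}(1-c\omega)^\nu$. Then $\chi+\omega\psi=1$, so

$$f=\chi\tau+\sum_iw_i^2\,(\chi\beta_i+\psi f).$$

On $K$ we have $\chi^\infty>0$ and $\psi^\infty\ge c$. On the compact set $K\cap\{\beta_i^\infty\le0\}$ we have $w_i^\infty\ne0$. So on this set $f_0>0$, and $\chi^\infty\to0$ uniformly as $L\to\infty$.

Therefore, for a large fixed $L$, the limit of each $\chi\beta_i+\psi f$ is strictly positive on $K$. By the remark after Theorem 7, $f^{(j)}$ lies in one $T_k$ for infinitely many $j$. This is a contradiction. ∎

### 3.4 The obstructions

**Lemma 14.** *Let $d\ge5$, and let $z$ be the only minimizer of $f_0\in\mathbb R[X]_d$. Assume one of the following, with the indicated value of $s$.*

- *(O1) $(a,b)=(0,2)$, $F_4=q_0^2$ with $q_0\succ0$, and $q_0\nmid F_5$. Here $s=9$.*
- *(O2) $(a,b)=(1,1)$, with the same conditions on $F_4$ and $F_5$. Here $s=5$.*
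- *(O3) $(a,b)=(2,0)$, $G_2=t_2^2$, and $t_1^3$ has coefficient $1$ in $G$. Here $s=4$.*

*Then there are $\psi_1,\dots,\psi_s\in\mathbb R[X]_4$ with the following property. Let $W$ be a closed ball around $0\in\mathbb R^s$. For every map $p\mapsto f_p\in\mathbb R[X]_d$ on $W$ that is sufficiently $C^1$-close to $f_0+\sum p_i\psi_i$, the exact order $k(f_p)$ is unbounded on $W$.*

*Proof.* Suppose $k(f_p)\le k$ on $W$. In each case we construct parameters $p_\varepsilon$, close to $0$, for small $\varepsilon>0$. Put $\rho_\varepsilon=\min_Kf_{p_\varepsilon}-\varepsilon^7$, so that $f_{p_\varepsilon}-\rho_\varepsilon\in T_k$.

Each $\sigma_\delta$ in this certificate is a sum of a bounded number of squares $\phi^2$, and each $g^\delta\phi^2$ is uniformly bounded on $K$. By regularity, $g^\delta>0$ on a dense subset of $K$. So modulo polynomials vanishing on $K$, we may take the $\phi$ with bounded coefficients. Restricting to $t'=0$ and $y'=\varphi_{f_{p_\varepsilon}}$ gives

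$$G_{f_{p_\varepsilon}}-\rho_\varepsilon=\sum_{\delta\in\{0,1\}^a}t^\delta\sum_\nu\phi_{\delta\nu}^2, \tag{6}$$

with a bounded number of real holomorphic functions that are uniformly bounded on a fixed neighborhood.

Since $z$ is the only minimizer of $f_0$, the minimizers of $f_{p_\varepsilon}$ are close to $z$. By (1), $\min_Kf_{p_\varepsilon}$ is the minimum of $G_{f_{p_\varepsilon}}$ on a small fixed neighborhood of the origin in $\{t\ge0\}$.

*Cases (O1) and (O2).* Write $v=(u,y)\in\mathbb R^2$. Let $\mathcal E$ be the space of polynomials in $v$ of degree at most four that are even in $u$ and have no constant term. Its dimension is $14$ in (O1) and $8$ in (O2).

For $\eta\in\mathbb R^b$ and a quadratic form $q\in\mathcal E$, let $\Lambda(p,\eta,q)\in\mathcal E$ be the Taylor polynomial of $F_{f_p}(u,\eta+y)-q^2$, without its constant term. For the unperturbed family, $\Lambda(0,0,q_0)=0$, and the derivative in $(\eta,q)$ there is

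$$(\dot\eta,\dot q)\mapsto\dot\eta\cdot\partial_y(q_0^2+F_5)-2q_0\dot q.$$

It is injective, since the cubic part determines $\dot\eta$. Its image has codimension $14-2-3=9$ or $8-1-2=5$, respectively.

Choose the $\psi_i$ so that their 4-jets at $z$ are polynomials in $(t,y)$ which, for $t=u^2$, span a complement of this image. The derivative of $G_{f_p}$ in $p_i$ is the restriction of $\psi_i$. So $\Lambda$ is a local diffeomorphism.

Hence, for every nearby family and all small $\varepsilon$, the equation $\Lambda=-2\varepsilon^2q$ has a solution $(p_\varepsilon,\eta_\varepsilon,q_\varepsilon)$ near $(0,0,q_0)$. After shifting $y$ by $\eta_\varepsilon$,

$$F_{f_{p_\varepsilon}}=c_\varepsilon+(q_\varepsilon-\varepsilon^2)^2+H_\varepsilon(v)+O(|v|^6),$$

where $H_\varepsilon$ is a quintic form close to $F_5$. Where $q_\varepsilon\ge2\varepsilon^2$, the square dominates the later terms. So $\rho_\varepsilon=c_\varepsilon+O(\varepsilon^5)$.

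Parametrize the ellipse $q_\varepsilon=\varepsilon^2$ as $v=\varepsilon L_\varepsilon(\cos\vartheta,\sin\vartheta)$, with $L_\varepsilon$ linear. On it, $F_{f_{p_\varepsilon}}-\rho_\varepsilon=O(\varepsilon^5)$. By (6) this function is a sum of squares of uniformly bounded holomorphic functions $\phi(v)$, so each $\phi$ is $O(\varepsilon^{5/2})$ on the ellipse.

By Taylor's formula, $\phi$ is also a trigonometric polynomial of degree at most two, up to an error $O(\varepsilon^3)$. Hence $\phi^2$ is a trigonometric polynomial of degree at most four, up to an error $O(\varepsilon^{11/2})$. Comparing the coefficients of $e^{5i\vartheta}$ gives

$$H_\varepsilon\big(L_\varepsilon(1,-i)\big)=O(\varepsilon^{1/2}).$$

But $L_\varepsilon(1,-i)$ is a complex zero of $q_\varepsilon$, and $q_0\nmid F_5$. So the left side is bounded away from zero, a contradiction.

*Case (O3).* Let the 4-jets of the $\psi_i$ be $t_1,\ t_1^2,\ t_2,\ t_1t_2$. Let $A_p$ and $B_p$ be the coefficients of $t_1^3$ and $t_2^2$ in $G_{f_p}$; both are close to $1$. As before, there is $p=p_\varepsilon$ for which the four monomials have the coefficients $A_p\varepsilon^4$, $-2A_p\varepsilon^2$, $\varepsilon^3$ and $-\varepsilon$. Then

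$$G_{f_{p_\varepsilon}}=c_\varepsilon+\varepsilon^6\,\Gamma(t_1/\varepsilon^2,\,t_2/\varepsilon^3)+O\big((t_1^3+t_2^2)^{7/6}\big),$$

$$\Gamma(x,y)=B_py^2+(1-x)y+A_px(x-1)^2.$$

The polynomial $\Gamma$ is nonnegative on the quadrant. This is clear for $x\le1$, and for $x>1$ its discriminant in $y$ is $(x-1)^2(1-4A_pB_px)<0$. It also grows like $x^3+y^2$. So $\rho_\varepsilon=c_\varepsilon+O(\varepsilon^7)$.

Substitute $t=(\varepsilon^2x,\varepsilon^3y)$ in (6), divide by $\varepsilon^6$, and let $\varepsilon\to0$ along a subsequence. Give $t_1$ and $t_2$ the weights $2$ and $3$. The Taylor terms of $\phi_{\delta\nu}$ of weight greater than $(6-2\delta_1-3\delta_2)/2$ disappear. The others stay bounded, because the left side is bounded on compact subsets of the open quadrant. The limit of $\Gamma$ is therefore

$$\sum_\nu(\alpha_\nu+\beta_\nu x+\gamma_\nu y)^2+x\,\sigma(x)+c'y+c''xy,$$

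with $\sigma$ a sum of squares and $c',c''\ge0$. Since $\Gamma(0,0)=\Gamma(1,0)=0$, all $\alpha_\nu$ and $\beta_\nu$ vanish. So the coefficient of $xy$ is $c''\ge0$, whereas in $\Gamma$ it is $-1$. ∎

### 3.5 Main part

*Proof of Theorem 2.* Under (iii) all minimizers satisfy (T1) or (T2), so Proposition 13 gives (i). Clearly (i) implies (ii).

The set of polynomials near which the exact order is unbounded is closed, and by Lemma 14 it contains those satisfying (O1). So it suffices to approximate $f_0$ by such polynomials when (iii) fails at some minimizer $z$. In the following, each added term is chosen small after the previous ones have been fixed. All but the last are nonnegative and vanish at $z$.

Suppose $b\ge3$. Adding $\eta(y_4^2+\dots+y_b^2)$, we may assume $b=3$. Adding a positive definite quartic form in $y$, we may assume that $F_4$ is positive definite and defines a smooth curve. After a linear change of $y$, the line $y_3=0$ is a real bitangent. Then $F_4(y_1,y_2,0)$ is the square of a definite form. Adding $\eta y_3^2$ replaces $G$ by

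$$\min_{y_3}\,(G+\eta y_3^2)=G(y_1,y_2,0)+O(|y|^6).$$

So we may assume that $b=2$ and $F_4=q^2$ with $q\succeq0$. Adding $(q+\eta|y|^2)^2-q^2$ makes $q$ definite. Adding $\eta|X-z|^6$ makes $z$ the only minimizer. By (1), the function now exceeds its minimum on $K$ by at least $c|X-z|^4$, for some $c>0$. So a sufficiently small multiple of $y_1^5$ keeps $z$ the only minimizer, and we can choose it so that $q\nmid F_5$. ∎

*Proof of Theorem 1(a).* We show that the polynomials with a minimizer that is not tame lie in a semi-algebraic set $E\subset\mathbb R[X]_d$ of codimension greater than $s(K)$. The count is of the kind made by Vasil'ev (1977) in his classification of minima.

We may take $y$ and $y'$ among the functions $X_i-z_i$. So there are finitely many choices of $(t,t',y,y')$. For each of them, consider the pairs $(f,z)$ such that $z$ lies in the corresponding face, the coordinates are valid at $z$, $\partial_{y'}f(z)=0$ and $\partial^2_{y'}f(z)\succ0$.

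All $d$-jets at $z$ are attained by $\mathbb R[X]_d$. So these pairs form a semi-algebraic manifold of dimension $\dim\mathbb R[X]_d+b$. The map to the $d$-jet of $G_f$ is a semi-algebraic submersion, because functions of $(t,y)$ are simply added to $G_f$.

At a minimizer, the $b$ equations $\partial_yG(0)=0$ remove the extra dimensions. Since $F$ has order at least four, the coefficients of $t_i$, of $t_iy_{i'}$, and of all quadratic and cubic monomials in $y$ vanish as well. These are

$$\kappa=a+ab+\binom{b+1}2+\binom{b+2}3$$

conditions. A minimizer that is not tame satisfies further conditions, as follows.

| $(a,b)$ | $\kappa$ | further conditions | total, at least |
|---|---|---|---|
| $(1,0)$, $(0,1)$ | $1$, $2$ | the $d$-jet of $G$ vanishes | $d-1\ge9$ |
| $(0,2)$ | $7$ | $F_4$ is a square, or has a multiple real zero at which $F_5$ vanishes | $9$ |
| $(1,1)$ | $4$ | $F_4$ has a multiple factor | $5$ |
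| $(2,0)$ | $2$ | see below | $4$ |
| $(3,0)$ | $3$ | a principal minor of $G_2$ vanishes | $4$ |

For $(0,2)$ we used that $F\ge0$ forces $F_5$ to vanish at every real zero of $F_4$.

For $(2,0)$ there are two possibilities. If $F_4$ is the square of a semi-definite form, then $G_2=(\alpha t_1+\beta t_2)^2$ with $\alpha,\beta\ge0$, and failure of (T3) means $\alpha\beta\,G_3(\beta,-\alpha)=0$. Otherwise the zero is not isolated, and then $G_2$ and $G_3$ have a common nonzero zero in the quadrant. Such a zero forces a principal minor of $G_2$ to vanish. Either way there are two further conditions.

The pair $(0,0)$ is always tame. All remaining pairs have $\kappa\ge10$ if $a\le1$, and $\kappa\ge4$ if $a\ge2$. Since $a\le r(K)$, the set $E$ has codimension at least $s(K)+1$.

For each $p$ the linear map $f\mapsto f(X,p)$ from $\mathcal F$ to $\mathbb R[X]_d$ is onto. So the set of pairs $(f,p)\in\mathcal F\times P$ with $f(X,p)\in E$ has dimension at most $\dim\mathcal F+\dim P-s(K)-1<\dim\mathcal F$. Its projection to $\mathcal F$ lies in a proper algebraic subset. For $f$ outside this subset, Proposition 13 applies at every $p\in P$, and compactness of $P$ gives a single $k$. ∎

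*Proof of Theorem 1(b).* Choose $z\in K$ with $r(K)$ active inequalities. According to whether $r(K)=0$, $r(K)=1$ or $r(K)\ge2$, put

$$G=(y_1^2+y_2^2)^2+y_1^5,\qquad G=(t+y^2)^2+y^5,\qquad\text{or}\qquad G=t_2^2+t_1^3.$$

The coordinates not occurring in $G$ serve as $t'$ and $y'$. Let $f_1\in\mathbb R[X]_5$ have the same 5-jet at $z$ as $G+\sum t_i'+|y'|^2$. Near $z$ we have $f_1\ge c|X-z|^4$ on $K$. So for large $C$, the polynomial $f_0=f_1+C|X-z|^6$ has $z$ as its only minimizer. It satisfies (O1), (O2) or (O3), with $s=s(K)+1$.

The set $P$ contains a smooth manifold of dimension $s$, on which some affine functions $\ell_1,\dots,\ell_s$ are local coordinates centered at a point. The family $f_0+\sum\ell_i(p)\psi_i$ belongs to $\mathcal F$. Lemma 14 applies to the restriction to this manifold of every nearby element of $\mathcal F$. ∎

## 4 Conclusion

On a fixed regular compact set of dimension at least two, a generic family of degree $d\ge10$ is solved exactly by one relaxation order up to eight, four or three parameters, according to the type of the boundary. All three numbers are sharp. In a game, Theorem 1(a) applies to any player with such a strategy set and such a generic cost function, provided the opponents' strategies range over a compact semi-algebraic set of dimension at most $s(K)$. One relaxation then computes that player's optimal cost exactly, whatever the opponents do.

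Our order $k$ comes from a compactness argument and is not explicit. It also remains open to extend the classification of Theorem 2 to minimizers that are not isolated or that violate strict complementarity.
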